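# Fixed-Bandwidth Kernel Density Estimation without Regularization: A Ratio Test for Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed-bandwidth kernel density estimator of Cruz Cortés and Scott replaces a vanishing bandwidth with perturbed centers and a slowly growing $\ell_1$ bound on the weights. We determine when both devices can be dropped, so that nothing is tuned to the sample size. For kernels that are scale mixtures of Gaussians the answer is a dichotomy. If the ratio $\rho_l$ of consecutive Taylor coefficients of the kernel tends to zero, the unconstrained estimator is consistent for every square-integrable density. Otherwise it is consistent for none, and this can happen even for entire kernels. The same ratio gives matching upper and lower bounds on the stochastic error. Finally, for every smoothness $s$ and dimension $d$ we exhibit one fixed kernel for which the unconstrained estimator attains the minimax rate $n^{-2s/(2s+d)}$.

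## 1 Introduction

Let $X_1,\dots,X_n$ be independent draws from a density $f$ on $\mathbb R^d$. A weighted kernel density estimator (KDE) is a function

$$f_\alpha=\sum_{i=1}^n\alpha_i\,k(\cdot-X_i),\qquad \alpha\in\mathbb R^n .$$

With the classical weights $\alpha_i=1/n$, consistency forces the bandwidth of $k$ to shrink. Cruz Cortés and Scott [1] showed that the bandwidth may stay fixed if signed weights are fitted by least squares. Their estimator, the fbKDE, moves each center by a random amount and imposes $\|\alpha\|_1\le R_n$. Their consistency theorem asks that $R_n\to\infty$ and $R_n^2\log n/n\to0$. One tuning sequence has thus been exchanged for another.

We ask whether the kernel can be fixed, the centers left at the data, and the weights left entirely free. This fits $n$ parameters to $n$ observations, so one expects an error of constant order. That expectation is right for some kernels and wrong for others, and the boundary can be located exactly. Write the Taylor series of a radial kernel as

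$$\sum_{l\ge0}(-1)^l b_l|x|^{2l},\qquad\text{and put}\qquad \rho_l=b_{l+1}/b_l .$$

Among radial kernels that are positive definite in every dimension, consistency holds if and only if $\rho_l\to0$, whatever the density. The stochastic error is governed by $\rho_l^{d/2}$ at $l\asymp n^{1/d}$.

Section 2 defines the estimator and Section 3 reviews related work. Section 4 states the results and Section 5 applies them to specific kernels. The proofs are in Section 7.

## 2 The unconstrained fbKDE

We use the leave-one-out criterion of [1],

$$J_n(\alpha)=\int_{\mathbb R^d}f_\alpha^2\,dx-2\sum_{i=1}^n\alpha_i\,\frac1{n-1}\sum_{j\ne i}k(X_j-X_i).$$

The *unconstrained fbKDE* $f_n$ is the function $f_\alpha$ whose weights minimize $J_n$ over all of $\mathbb R^n$. For the kernels considered below, translates at distinct points are linearly independent. The minimizer is therefore almost surely unique, and it solves one linear system.

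The integral is taken over $\mathbb R^d$ with Lebesgue measure. This is the version implemented in the experiments of [1]. The theory in [1] uses a compact set or a finite measure, and our results do not cover those versions.

## 3 Related work

Least-squares weights on the simplex were studied in [2, 3, 4], with consistency proved for a vanishing bandwidth. Signed weights have been used with an $\ell_1$ penalty [5], a ridge penalty [6], and an $\ell_1$ constraint [1]. For Lipschitz densities on a cube, [1] obtains the rate $n^{-1/(d+1)}\log^{1/2}n$ with the box kernel.

Some other estimators need no tuning. The Hilbert kernel estimate [7] is pointwise consistent, but it uses a singular kernel. Maximum likelihood for Gaussian mixtures regularizes itself (see [8]), but its weights are nonnegative and it can only reach mixtures. In regression, unregularized kernel fits in fixed dimension are inconsistent for standard kernels [9, 10], and the consistent examples in [11] change the kernel with $n$. We know of no published characterization of the kernels for which the unconstrained weighted KDE is consistent.

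The closest analytic result is Erdélyi's Bernstein inequality [12]. It shows that any $n$ shifted Gaussians on the line span functions of effective frequency $O(\sqrt n)$. Lemma 2 below is a counterpart for general kernels and random centers in any dimension. The principle that translates of a smooth kernel imitate polynomials is familiar from flat limits [13], and our numbers $a_l$ play the role of Mhaskar–Saff numbers [14].

For arbitrary nodes, Turán-type inequalities [15] and interpolation bounds [16] have an exponent of order $n$. Better bounds require separation or cluster conditions [17]. Lemmas 6 and 8 obtain the exponent $O(n^{1/d})$ for random nodes.

We also borrow several devices:

- the averaging argument of Borwein and Erdélyi [18], in Lemma 1;
- Esseen's method [19], in Lemma 3;
- Ingham's inequality [20], in Lemma 4;
- leave-one-out counting as in [21], in Lemma 6;
- the Helly argument of Calafiore and Campi [22], in Lemma 7.

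## 4 Theoretical Properties of the Unconstrained fbKDE

**Notation.** We write $\|\cdot\|$ for the norm of $L^2(\mathbb R^d)$, $B_r$ for the centered ball of radius $r$, and $\hat g(\xi)=\int g(x)e^{-i\xi\cdot x}dx$. The law of $X_1$ is $P$ and the empirical measure is $P_n$. Throughout,

$$m=\lceil n^{1/d}\rceil,\qquad V_n=\{f_\alpha:\alpha\in\mathbb R^n\}.$$

Positive constants $c,C$ may change from line to line and never depend on $n$. We use three assumptions, the first of which is always in force.

**A0.** The $X_i$ are iid with a density $f\in L^2(\mathbb R^d)$.

**A1.** The kernel is continuous and $\hat k(\xi)=\kappa(|\xi|)$ is integrable, where $\kappa$ is continuous, positive and nonincreasing, with $\kappa(0)=1$.

**A2.** $k(x)=\mathbb E[(\Theta/\pi)^{d/2}e^{-\Theta|x|^2}]$ for a random variable $\Theta>0$ with $\mathbb E\Theta^{d/2}<\infty$.

By Schoenberg's theorem [23], A2 describes the continuous radial probability densities whose profile is positive definite in every dimension. It implies A1, with $\kappa(r)=\mathbb Ee^{-r^2/(4\Theta)}$.

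Let $I_q=\int|\xi|^q\kappa(|\xi|)\,d\xi$. The kernel is infinitely differentiable exactly when $I_q<\infty$ for all $q\ge0$. If it is not, we set $\rho_l=\infty$ for all $l$. If it is, expanding the Fourier integral gives

$$a_l^2:=\frac{I_{2l+2}}{I_{2l}}=(2l+2)(2l+d)\,\rho_l. \tag{1}$$

The sequence $a_l$ is nondecreasing because $I_q$ is log-convex, and $a_l\to\infty$ because $\kappa>0$. Under A2, with $M(p)=\mathbb E\Theta^p$, we also have

$$(l+1)\rho_l=\frac{M(l+1+d/2)}{M(l+d/2)}. \tag{2}$$

Define the approximation error and the stochastic error by

$$D_n=\inf_{g\in V_n}\|f-g\|,\qquad S_n=\sup\{(P_n-P)g:\ g\in V_n,\ \|g\|\le1\}.$$

**Lemma 1.** *Under A1 there is $C=C(k)$ such that, almost surely,*

$$\Big|\tfrac{n-1}{n}\|f_n-f\|-(D_n^2+S_n^2)^{1/2}\Big|\le C(1+\|f\|)\,n^{-1/2}.$$

### 4.1 Consistency of $f_n$

**Theorem 1.**

*(a) If $k$ satisfies A1 and $\rho_l\to0$, then $\|f_n-f\|\to0$ in probability for every $f$.*

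*(b) If $k$ satisfies A2 and $\rho_l\not\to0$, then for every $f$ and $\delta\in(0,1)$ there is $c>0$ such that $\mathbb P(\|f_n-f\|\ge c)\ge1-\delta$ for infinitely many $n$.*

Part (a) holds because the random space $V_n$ is essentially band-limited, at a frequency below the reciprocal sample spacing $m$.

**Lemma 2.** *Let $k$ satisfy A1 with $\rho_l\to0$, and let $\delta\in(0,1)$. There are numbers $1\le T_n=o(m)$ such that, for large $n$, with probability at least $1-\delta$,*

$$\int_{|\xi|>T_n}|\hat g|\le \|g\|/n\qquad\text{for all }g\in V_n .$$

*If $f$ is supported in $B_L$ and $\|f\|\le L$, one can take $T_n=Ca_{C'm}$. In that case $C$, the integer $C'$ and the threshold on $n$ depend only on $k,L,\delta$.*

For part (b) we use the first half of the sample as centers and the second half as noise. Let

$$K_n(x)=\sup\{g(x)^2:\ g\in V_{\lfloor n/2\rfloor},\ \|g\|\le1\}.$$

**Lemma 3.** *Assume A1 and condition on the first $\lfloor n/2\rfloor$ observations. Suppose that $P\{x:K_n(x)\ge y^2\}\ge p>0$ for some $y\ge4\|f\|$. Then for every $\epsilon>0$, the conditional probability that $S_n\le\epsilon y/\sqrt n$ is at most $C(\epsilon+n^{-1/2})/\sqrt p$, where $C$ is absolute.*

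**Lemma 4.** *Let $k$ satisfy A2 and let $\delta\in(0,1)$. There are $c,c',p\in(0,1)$ for which the following hold.*

*(a) If $\sup_l\rho_l<\infty$, then $P\{K_n\ge c\,a_{\lceil c'm\rceil}^d\}\ge p$ with probability tending to one.*

*(b) If $\sup_l\rho_l=\infty$, then for infinitely many $n$, $P\{K_n\ge cn\}\ge p$ with probability at least $1-\delta$.*

### 4.2 Convergence rates for radial kernels

The same lemmas give the size of the error.

**Theorem 2.** *Let $\delta\in(0,1)$.*

*(a) Let $k$ satisfy A1 with $\rho_l\to0$, and let $f$ be supported in $B_L$ with $\|f\|\le L$. For $n\ge n_0$, with probability at least $1-\delta$,*

$$\|f_n-f\|^2\le 2\inf_{\alpha\in\mathbb R^n}\|f-f_\alpha\|^2+C\rho_{C'm}^{d/2}.$$

*Here $C$, $n_0$ and the integer $C'$ depend only on $k,L,\delta$.*

*(b) Let $k$ satisfy A2 with $\sup_l\rho_l<\infty$. For every $f$ there are $c,c'\in(0,1)$ such that, for large $n$, with probability at least $1-\delta$,*

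$$\|f_n-f\|^2\ge c\,\rho_{\lceil c'm\rceil}^{d/2}.$$

The lower bound holds at each individual density. By (2), the sequence $(l+1)\rho_l$ is nondecreasing. Together with Theorem 1(b), this shows that no kernel satisfying A2 estimates any density at a rate faster than $n^{-1/2}$.

### 4.3 Convergence rates for stable kernels

Theorem 2 suggests choosing the shape of the kernel to suit the smoothness of $f$. For $L\ge1$, let $\mathcal F_s(L)$ be the set of densities supported in $B_L$ with $\int(1+|\xi|^2)^s|\hat f|^2\le L^2$.

**Theorem 3.** *Let $s>0$ and $\kappa(r)=e^{-r^\gamma}$, where $\gamma=1+2s/d$. For $\delta\in(0,1)$ there are $C$ and $n_0$, depending only on $d,s,L,\delta$, such that for all $f\in\mathcal F_s(L)$ and $n\ge n_0$, with probability at least $1-\delta$,*

$$\|f_n-f\|^2\le C\,n^{-2s/(2s+d)}.$$

This is the classical minimax rate (see, e.g., [24]), with no logarithmic loss. By rescaling, it holds for any fixed bandwidth. Compactly supported Lipschitz densities on $\mathbb R^d$ fall under $s=1$, where the rate is $n^{-2/(d+2)}$.

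For $s\le d/2$ the kernel is a symmetric stable density and satisfies A2. For $s>d/2$ it takes negative values, and by Section 4.2 no kernel satisfying A2 could replace it.

## 5 Examples

The table applies Theorems 1 and 2 to common kernels. The last column gives the order of $S_n^2$ for compactly supported $f$.

| Kernel | $\rho_l$ | Consistent for | $S_n^2$ |
|---|---|---|---|
| Laplace, Matérn | $\infty$ | no $f$ | does not vanish |
| Student, $(1+\lvert x\rvert^2)^{-\nu}$, $\nu>d/2$ | $(l+\nu)/(l+1)$ | no $f$ | does not vanish |
| Stable, $0<\gamma\le1$ | $\asymp l^{2/\gamma-2}$ | no $f$ | does not vanish |
| Stable, $1<\gamma\le2$ (Gaussian at $\gamma=2$) | $\asymp l^{2/\gamma-2}$ | every $f$ | $n^{1/\gamma-1}$ |

In these examples the consistent kernels are exactly the entire ones. In general, however, the ratio test cannot be replaced by the root test.

Let $\Theta$ take the values $t_j=2^{2^j}$ with probabilities proportional to $\exp(-t_j\sqrt{\log t_j})$. All exponential moments of $\Theta$ are finite, so $k$ is entire. By (2), $(l+1)\rho_l$ is the mean of $\Theta$ under its law reweighted by $\Theta^{l+d/2}$. For $l=t_j$, the total weight of the atoms below $t_j$, relative to the weight of $t_j$, is at most

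$$C\exp\big(l\sqrt{\log l}-\tfrac12\,l\log l\big)\to0 .$$

Hence $\limsup\rho_l\ge1$, and this entire kernel is consistent for no density. The same calculation applies after mixing it, with any positive weight, into a Gaussian kernel.

## 6 Conclusion

For Gaussian scale mixtures, the weight constraint and the perturbation of centers in [1] can be removed together exactly when $\rho_l\to0$. The kernel then supplies its own regularization, at frequency $a_l$ with $l\asymp n^{1/d}$, and a suitable fixed kernel is minimax for any prescribed Sobolev smoothness.

These results concern the exact minimizer. The linear system is badly conditioned, and we make no claim about finite-precision computation. A characterization outside the class A2, and bounds in expectation, remain open.

## 7 Proofs

We write $p_\alpha(\xi)=\sum_i\alpha_ie^{-i\xi\cdot X_i}$ and abbreviate $\kappa(|\xi|)$ to $\kappa$. Thus the Fourier transform of $f_\alpha$ is $\kappa\,p_\alpha$.

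### 7.1 Error decomposition

**Proof of Lemma 1.** Let $g_n,e_n\in V_n$ represent the functionals $g\mapsto P_ng$ and $f_\alpha\mapsto\sum_i\alpha_i$. We have

$$J_n(\alpha)=\|f_\alpha\|^2-\tfrac{2}{n-1}\langle ng_n-k(0)e_n,\,f_\alpha\rangle .$$

Therefore

$$\tfrac{n-1}{n}(f_n-f)=(g_n-f)+\tfrac1n\big(f-k(0)e_n\big).$$

The projection of $g_n-f$ onto $V_n$ represents $P_n-P$, so $\|g_n-f\|^2=D_n^2+S_n^2$. It remains to show that $\|e_n\|^2\le Cn$.

The complex span of the functions $e^{-i\xi\cdot X_i}$ is translation invariant and has dimension $n$. Take an orthonormal basis of it in $L^2(B_1)$. At some $\omega\in B_1$, the squared moduli of the basis functions sum to at most $n/|B_1|$. Applying Cauchy–Schwarz to $p_\alpha(\cdot-\omega)$ at the point $\omega$ gives

$$\Big|\sum_i\alpha_i\Big|^2=|p_\alpha(0)|^2\le\frac n{|B_1|}\int_{B_2}|p_\alpha|^2\le \frac{Cn}{\kappa(2)^2}\|f_\alpha\|^2. \qquad\square$$

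### 7.2 Polynomials at random points

Let $\mathcal P_q$ be the polynomials in $d$ variables of degree at most $q$. Let $\|Q\|_*$ be the sum of the moduli of the coefficients of $Q$.

Let $\mu$ be the uniform probability on either $[-1,1]^d$ or the torus $\{|z_1|=\dots=|z_d|=1\}$. The norm $\|\cdot\|_*$ is submultiplicative and dominates the supremum on both sets. In Lemmas 5–7, the points $\zeta,\zeta_1,\dots,\zeta_n$ are iid, with a $\mu$-density whose $L^2(\mu)$ norm is at most $H$. Necessarily $H\ge1$. Constants in these lemmas depend only on $d$.

**Lemma 5.** *There is $C_d\ge1$ such that, for $q\ge1$, $0\ne Q\in\mathcal P_q$ and $\eta>0$,*

$$\mathbb P\big(|Q(\zeta)|\le\eta^{4q}\|Q\|_*\big)\le C_dH\eta .$$

*Proof.* We claim that $\int(\|Q\|_*/|Q|)^{1/(2q)}d\mu\le C$. For $d=1$, let $w_i$ be the roots of $Q$. Then

$$\frac{\|Q\|_*}{|Q(z)|}\le\prod_i\frac{1+|w_i|}{|z-w_i|}.$$

Pad the product with ones until it has $q$ factors, and apply the AM–GM inequality. The claim follows because $\int((1+|w|)/|z-w|)^{1/2}d\mu(z)$ is bounded uniformly in $w\in\mathbb C$.

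For $d>1$, write $Q=\sum_jQ_j(z')z_d^j$ and pick $j$ with $\|Q_j\|_*\ge\|Q\|_*/(q+1)$. Integrating $|Q|^{-1/(2q)}$ in $z_d$ gives at most $C|Q_j(z')|^{-1/(2q)}$. Since $(q+1)^{1/(2q)}\le2$, the claim follows by induction.

Cauchy–Schwarz now gives $\mathbb E(\|Q\|_*/|Q(\zeta)|)^{1/(4q)}\le C_dH$, and Markov's inequality finishes the proof. $\square$

Taking $H=1$ and $\eta=1/(2C_d)$ shows that

$$\|Q\|_*\le C^q\|Q\|_{L^2(\mu)}. \tag{3}$$

**Lemma 6.** *There is an integer $C$ with the following property. For $\delta\in(0,1)$, with probability at least $1-\delta$, there are $Q_1,\dots,Q_n\in\mathcal P_{Cm}$ with $Q_j(\zeta_i)=\mathbf 1\{i=j\}$ and $\|Q_j\|_*\le(2H/\delta)^{Cm}$.*

*Proof.* We repeatedly halve the set of indices that lack such a polynomial. Put $t_*=\lfloor\log_2n\rfloor+1$ and

$$s_t=n2^{-t},\qquad q_t=d\lceil s_t^{1/d}\rceil,\qquad \eta_t=\frac{\delta\,4^{-t}}{8C_dH},\qquad \Delta=\Big(\frac{\delta}{C_dHn^2}\Big)^4 .$$

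Then $\dim\mathcal P_{q_t}>s_t$. Define $N_0=1$ and $N_{t+1}=(3n/\Delta)\,\eta_t^{-4q_t}N_t$.

For $I\subset[n]$, call $i\in I$ *$t$-good in $I$* if some polynomial of degree at most $q_0+t$ and norm at most $N_t$ equals one at $\zeta_i$ and vanishes at the other points indexed by $I$. Let $\mathcal B_t(I)$ be the set of remaining indices of $I$, and let $\mathcal B_t=\mathcal B_t([n])$. Note that $\mathcal B_t([n]\setminus\{j\})\subset\mathcal B_t$.

If $|\mathcal B_t([n]\setminus\{j\})|\le s_t$, choose $W_{t,j}\in\mathcal P_{q_t}$ of norm one that vanishes at the points of this set, by a fixed measurable rule. Otherwise put $W_{t,j}=1$. In both cases $W_{t,j}$ is independent of $\zeta_j$. Let

$$F_t=\{j:|W_{t,j}(\zeta_j)|\le\eta_t^{4q_t}\}.$$

By Lemma 5 and Markov's inequality, $\mathbb P(|F_t|>s_{t+1})\le\delta2^{-t}/4$. By Lemma 5 with $q=1$, the first coordinates $\zeta_{i,1}$ are pairwise more than $\Delta$ apart, except with probability $\delta/2$. So with probability at least $1-\delta$, this separation holds and $|F_t|\le s_{t+1}$ for all $t<t_*$.

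On that event we show by induction that $|\mathcal B_t|\le s_t$. The case $t=0$ is trivial. Assume the bound for $t$, take $j\notin F_t$, and write $W=W_{t,j}$. For each $i$ that is $t$-good in $[n]\setminus\{j\}$, let $\tilde Q_i$ be a polynomial witnessing this. Summing over these $i$, set

$$Q_j(z)=\frac1{W(\zeta_j)}\Big(W(z)-\sum_iW(\zeta_i)\,\tilde Q_i(z)\,\frac{z_1-\zeta_{j,1}}{\zeta_{i,1}-\zeta_{j,1}}\Big).$$

This polynomial equals one at $\zeta_j$ and vanishes at every other point, good or not. Its degree is at most $q_0+t+1$. Its norm is at most $\eta_t^{-4q_t}(1+2nN_t/\Delta)\le N_{t+1}$. Hence $\mathcal B_{t+1}\subset F_t$, which completes the induction.

Since $s_{t_*}<1$, the set $\mathcal B_{t_*}$ is empty. Finally, $q_t\le2dm2^{-t/d}$ for $t<t_*$, and $t_*^2\le Cm$. Therefore $q_0+t_*\le Cm$ and

$$\log N_{t_*}=t_*\log(3n/\Delta)+\sum_{t<t_*}4q_t\log(1/\eta_t)\le Cm\log(2H/\delta).\qquad\square$$

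**Lemma 7.** *Let the points lie in $[-1,1]^d$, and let $q\ge1$ satisfy $\dim\mathcal P_q\le n/2$. With probability at least $1-n2^{-n}$, every real linear functional $\Lambda$ on the real polynomials in $\mathcal P_q$ has a representation $\Lambda Q=\sum_i\alpha_iQ(\zeta_i)$ with*

$$\|\alpha\|_1\le(CH)^{4q}\sup_{\|Q\|_*\le1}|\Lambda Q| .$$

*Proof.* Let $N=\dim\mathcal P_q$ and $\eta=1/(16C_dH)$, and fix a monomial. For $I\subset[n]$, let $\mathcal C_I$ be the closed convex set of real $Q\in\mathcal P_q$ whose coefficient on that monomial is one and which satisfy $|Q(\zeta_i)|\le\eta^{4q}$ for $i\in I$. When $\mathcal C_I$ is nonempty, let $Q_I$ be its element of least Euclidean coefficient norm.

Suppose $\mathcal C_{[n]}\neq\emptyset$. Intersect each $\mathcal C_{\{i\}}$ with the open centered Euclidean ball whose radius is the norm of $Q_{[n]}$. The resulting convex sets lie in an affine space of dimension $N-1$ and have no common point. By Helly's theorem, some $N$ of them have no common point. Thus $Q_{[n]}=Q_I$ for some $I$ of size $N$.

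For fixed $I$, the polynomial $Q_I$ is independent of the other points and $\|Q_I\|_*\ge1$. By Lemma 5, it satisfies their constraints with probability at most $16^{-(n-N)}\le4^{-n}$. Take a union bound over $I$ and the monomial. With probability at least $1-n2^{-n}$, the set $\mathcal C_{[n]}$ is empty for every monomial.

On this event every real $Q$ satisfies $\|Q\|_*\le N\eta^{-4q}\max_i|Q(\zeta_i)|$. Since $N\le(d+1)^q$, the Hahn–Banach theorem gives the representation. $\square$

**Lemma 8.** *There is an integer $A$, depending only on $d$, $\delta$ and an upper bound for $\|f\|$, with the following property. For each $n$ and each $r\in[1,m]$, with probability at least $1-\delta$,*

$$\|\alpha\|_1\le(Am/r)^{Am}\,\|p_\alpha\|_{L^2(B_r)}\qquad\text{for all }\alpha\in\mathbb R^n .$$

*Proof.* Let $q=Cm$ be the degree in Lemma 6 and put $\tau_0=r/(2q)$. For $\tau\in[\tau_0/2,\tau_0]$ and an orthogonal matrix $O$, define points $\zeta_j$ of the torus by $\zeta_j^\beta=e^{-i\tau O\beta\cdot X_j}$ for $\beta\in\mathbb Z^d$. Their law has Fourier coefficients $\hat f(\tau O\beta)$.

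To select $(\tau,O)$, average over Haar-distributed $O$ and over $\tau$ with density proportional to $\tau^{d-1}$. For $\beta\ne0$, the vector $\tau O\beta$ is then uniform on the shell $\tau_0|\beta|/2\le|\xi|\le\tau_0|\beta|$. The densities of these vectors sum to at most $C\tau_0^{-d}$ at every $\xi$. Hence some deterministic choice satisfies

$$H^2:=\sum_\beta|\hat f(\tau O\beta)|^2\le1+C\tau_0^{-d}\|f\|^2\le C(m/r)^d .$$

Apply Lemma 6 and write $Q_j=\sum_\beta Q_{j,\beta}z^\beta$. For every $\omega\in\mathbb R^d$,

$$\sum_\beta Q_{j,\beta}\,p_\alpha(\omega+\tau O\beta)=\alpha_je^{-i\omega\cdot X_j},$$

and each shift has length at most $r/2$. Taking $L^2$ norms over $\omega\in B_{r/2}$ gives $|\alpha_j|\le C(2H/\delta)^q\|p_\alpha\|_{L^2(B_r)}$. Sum over $j$ and use $n\le2^{dm}$. $\square$

### 7.3 Upper bounds

**Proof of Lemma 2.** Take $A$ from Lemma 8 and put $l=A'm$, for an integer $A'\ge A$ chosen below. By (1), $a_l=o(l)$.

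The region $|\xi|>2a_l$ contributes at most a quarter of $I_{2l}$, by Markov's inequality. For large $l$ the same is true of $B_1$. So there is $r\in[1,2a_l]$ with $I_{2l}\le Ca_l^d\,r^{2l}\kappa(r)$, and $r\le m$ for large $n$.

Let $g=f_\alpha$ and $v=\|p_\alpha\|_{L^2(B_r)}$. Since $\kappa$ is nonincreasing, on the event of Lemma 8 we have

$$v\le \frac{C\|g\|}{\kappa(r)}\le\frac{Ca_l^d\,r^{2l}}{I_{2l}}\|g\|,\qquad \|\alpha\|_1\le(Am/r)^{2l}v . \tag{4}$$

Also $I_{4l}\le a_{2l}^{2l}I_{2l}$.

*General $f$.* Take $A'=A$. Then

$$\int_{|\xi|>T}|\hat g|\le\|\alpha\|_1T^{-4l}I_{4l}\le Ca_l^d\,(la_{2l}/T^2)^{2l}\|g\| .$$

The choice $T_n^2=2la_{2l}=o(m^2)$ proves the first assertion.

*Compact support.* Take $A'\ge A\max(1,eL)$. Let $Q$ be the Taylor polynomial of $p_\alpha$ of degree $2l-1$. By (4),

$$|p_\alpha(\xi)-Q(\xi)|\le\|\alpha\|_1\Big(\frac{eL|\xi|}{2l}\Big)^{2l}\le(|\xi|/r)^{2l}v .$$

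Since $r\ge1$, the root mean square of $Q$ over $B_r$ is at most $Cv$. Apply (3) to $z\mapsto Q(rz/\sqrt d)$ on the cube. Combined with the last display, this gives

$$|p_\alpha(\xi)|\le(C|\xi|/r)^{2l}v\qquad\text{for }|\xi|\ge r .$$

Using (4) again, for $T\ge r$,

$$\int_{|\xi|>T}|\hat g|\le C^la_l^d\,\frac{I_{4l}}{T^{2l}I_{2l}}\|g\|\le a_l^d\,(Ca_{2l}/T)^{2l}\|g\| .$$

Take $T_n$ to be a sufficiently large multiple of $a_{2l}$. $\square$

**Proof of Theorems 1(a) and 2(a).** Let $\phi_n(\xi)=n^{-1}\sum_je^{-i\xi\cdot X_j}$. On the event of Lemma 2, Fourier inversion and Cauchy–Schwarz give

$$S_n\le\|\phi_n-\hat f\|_{L^2(B_{T_n})}+2/n .$$

Since $\mathbb E|\phi_n-\hat f|^2\le1/n$ pointwise, we get $S_n^2\le CT_n^d/(\delta n)$ with probability at least $1-2\delta$. Hence $S_n\to0$ in probability. For compact support, (1) gives $1/n\le T_n^d/n\le C\rho_{C'm}^{d/2}$, and Lemma 1 yields Theorem 2(a).

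It remains to show that $D_n\to0$. Almost surely the sample sequence is dense in the support of $P$, which has positive Lebesgue measure. Suppose $u\in L^2$ is orthogonal to every $V_n$. Then the continuous function $k*u$ vanishes on that support.

Since $a_l=o(l)$, the integral $\int\kappa\,e^{R|\xi|}d\xi$ is finite for every $R$. Thus $k*u$ is real analytic, and so it vanishes identically. Because $\kappa>0$, this forces $u=0$. Therefore $\bigcup_nV_n$ is dense in $L^2$, and $D_n\to0$ almost surely. $\square$

### 7.4 Lower bounds

**Proof of Lemma 3.** Let $\Phi(x)$ be the vector of values at $x$ of an orthonormal basis of $V_{\lfloor n/2\rfloor}$, so that $|\Phi|^2=K_n$. Then $nS_n\ge|\Sigma|$, where

$$\Sigma=w+\sum_{j>\lfloor n/2\rfloor}\Phi(X_j)$$

and $w$ is fixed by the conditioning.

Let $X,X'$ be independent with law $P$, and put $Y=\Phi(X)-\Phi(X')$. Every unit vector $e$ satisfies $\mathbb E|e\cdot\Phi(X')|\le\|f\|\le y/4$. Taking $e$ parallel to $\Phi(X)$ and using Markov's inequality gives $\mathbb P(|Y|\ge y/2)\ge p/2$.

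Let $\varphi$ be the characteristic function of $\Phi(X)$. Since $|\varphi(z)|^2=\mathbb E\cos(z\cdot Y)$, Jensen's inequality gives

$$|\varphi(z)|^{n/2}\le e^{-\frac n4\mathbb E(1-\cos z\cdot Y)}\le\mathbb E\big[e^{-\frac{np}8(1-\cos z\cdot Y)}\ \big|\ |Y|\ge y/2\big].$$

For an independent standard Gaussian vector $Z$ and any $t>0$,

$$\mathbb P(|\Sigma|\le t)\le2\,\mathbb Ee^{-|\Sigma|^2/(2t^2)}=2\,\mathbb Ee^{iZ\cdot\Sigma/t}\le2\,\mathbb E|\varphi(Z/t)|^{n/2}.$$

Given $Y$ with $|Y|\ge y/2$, the variable $Z\cdot Y/t$ modulo $2\pi$ has density at most $C(1+t/y)$. Also $\int_0^{2\pi}e^{-\lambda(1-\cos u)}du\le C/\sqrt\lambda$. Therefore $\mathbb P(|\Sigma|\le t)\le C(1+t/y)/\sqrt{np}$. Take $t=\epsilon y\sqrt n$. $\square$

**Proof of Lemma 4(a).** We build a sharp peak from derivatives of $k$, and then reproduce it with the sample centers.

*Step 1: the peak.* For $j\ge1$ put

$$Z_j=\int_0^\infty u^{j-1}\kappa(\sqrt u)\,du=4^j\Gamma(j)M(j),\qquad \psi_j(\xi)=|\xi|^{2j}\kappa/Z_j .$$

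The inequality $u^je^{-u/(4\Theta)}\le(4\Theta j/e)^j$ and Stirling's formula give $\psi_j\le\sqrt j$. Since $M$ is log-convex, for $\xi\neq0$ and $2\le j\le2l$ we have

$$\frac{\psi_{j-1}\psi_{j+1}}{\psi_j^2}\le\frac{j-1}j\le e^{-1/(2l)} .$$

Fix $\xi$ and let $j_0$ maximize $\psi_j(\xi)$ over $l<j\le2l$. Within this range, $\psi_{j_0\pm i}(\xi)\le\sqrt{2l}\,e^{-i(i-1)/(4l)}$. Summing over $i$ shows that

$$F:=\frac1l\sum_{l<j\le2l}\psi_j\qquad\text{satisfies}\qquad 0\le F\le C .$$

In polar coordinates, $Z_j$ is a fixed multiple of $I_{2j-d}$. For $l\ge d$, log-convexity of $I_q$ therefore gives

$$\int F\ge c\,a_{l-d}^d,\qquad \int\psi_{3l}\le Ca_{3l}^d,\qquad \frac{Z_{i+1}}{Z_i}\le a_i^2 . \tag{5}$$

Since $\rho_l$ is bounded, $a_{3l}^2\le C_kl^2$ for a constant $C_k$.

*Step 2: reproduction.* Let $x_0$ be a Lebesgue point of $f$ and of $f^2$ with $f(x_0)>0$, and let $U=x_0+\epsilon[-1,1]^d$. For small $\epsilon$, the law of $(X_1-x_0)/\epsilon$ given $X_1\in U$ has $H\le2$.

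With probability tending to one, at least $nP(U)/4$ of the first $\lfloor n/2\rfloor$ points lie in $U$. Take $l=\lceil c_1m\rceil$, with $c_1\in(0,1)$ so small that $\dim\mathcal P_{6l}\le nP(U)/8$ for large $n$. Condition on which points lie in $U$, and apply Lemma 7 to them with $q=6l$.

The Laplacian $\nabla^2$ has norm at most $q^2$ on $(\mathcal P_q,\|\cdot\|_*)$. So for every $x\in U$ and $l<j\le2l$, there are weights $\alpha$ on these points with

$$\sum_i\alpha_iQ(X_i)=(-\nabla^2)^jQ(x)\quad(Q\in\mathcal P_{6l}),\qquad \|\alpha\|_1\le C^l(l/\epsilon)^{2j}.$$

Here and in the next two displays, $C$ depends only on $d$. Apply this identity to the Taylor polynomial at $x$, of degree $6l-1$, of $y\mapsto e^{-i\xi\cdot(y-x)}$. This gives

$$\big|e^{i\xi\cdot x}p_\alpha(\xi)-|\xi|^{2j}\big|\le\|\alpha\|_1\frac{(2\sqrt d\,\epsilon|\xi|)^{6l}}{(6l)!}\le C^l(\epsilon/l)^{6l-2j}|\xi|^{6l}.$$

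Multiply by $\kappa/Z_j$ and use (5). Since $3l-j\ge l$,

$$\big|e^{i\xi\cdot x}\kappa\,p_\alpha/Z_j-\psi_j\big|\le C^l(C_k\epsilon^2)^{3l-j}\psi_{3l}\le2^{-l}\psi_{3l},$$

provided $\epsilon$ was chosen small enough at the outset.

Averaging over $j$ produces $g\in V_{\lfloor n/2\rfloor}$ with $|e^{i\xi\cdot x}\hat g-F|\le2^{-l}\psi_{3l}$. The right side tends to zero in both $L^1$ and $L^\infty$. Hence

$$g(x)\ge c\int F,\qquad \|g\|^2\le\|\hat g\|_\infty\|\hat g\|_1\le C\int F .$$

It follows that $K_n\ge c\,a_{l-d}^d$ on $U$. Take $p=P(U)/2$ and $c'=c_1/2$. $\square$

**Proof of Lemma 4(b).** We find a subspace of dimension proportional to $n$ whose elements are localized in both space and frequency.

*Step 0: constants and rescaling.* There is $C_0=C_0(d)$ with the following property. If $\alpha$ is supported on points that are $(32\sqrt d\,l)^{-1}$-separated, then

$$cR^d\|\alpha\|_2^2\le\int_{B_R}|p_\alpha|^2\le CR^d\|\alpha\|_2^2\qquad(R\ge C_0l). \tag{6}$$

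This is Ingham's inequality. To check it, note that

$$\int|p_\alpha|^2e^{-|\xi|^2/s^2}d\xi=(\sqrt\pi s)^d\sum_{i,j}\alpha_i\alpha_je^{-s^2|X_i-X_j|^2/4}.$$

For $s\ge Cl$, diagonal dominance puts the double sum between $\frac12\|\alpha\|_2^2$ and $\frac32\|\alpha\|_2^2$. Taking $s=R$ gives the upper bound. For the lower bound, take $s$ to be a small multiple of $R$, and control the integral outside $B_R$ by the same identity at $2s$.

Put $\epsilon=e^{-C_0^2}/36$ and $L_0=4/\sqrt\epsilon$. Let $\theta>0$ be a small constant, depending only on $d$, to be fixed below. Translating the data, and dilating the data and kernel together, preserves both the hypothesis and the conclusion. Magnifying around a Lebesgue point where $f$ is positive, we may assume that

$$|\{x\in B_{L_0}:f(x)<f_0\}|\le\theta\qquad\text{for some }f_0>0. \tag{7}$$

*Step 1: scales.* Let $u_l=\mathbb E[\min(\Theta/l,\epsilon)^l]$. We claim that infinitely many $l$ satisfy

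$$3^lu_l\le l^d\kappa(C_0l),\qquad \kappa(2^iC_0l)\le2^{-id}\kappa(C_0l)\quad(i=0,1,\dots). \tag{8}$$

Let $G(t)=\mathbb P(\Theta\ge t)$. Call $t$ a *$j$-record* if $s^jG(s)\le t^jG(t)$ for all $s\le t$. We first show that for infinitely many $j$ there is a $j$-record $t\ge j$.

Suppose not. Then for all large $j$, the upper semicontinuous function $s^jG(s)$ attains its supremum over $[0,\infty)$ at some $t_j\le j$. For large $\nu$ take $j=\lceil2\nu+2\rceil$. Integrating the bound $G(s)\le(t_j/s)^jG(t_j)$ gives

$$M(\nu+1)\le t_jM(\nu)+2t_j^{\nu+1}G(t_j)\le3jM(\nu),$$

and shows that all moments are finite. By (2), $\rho_l$ is then bounded, a contradiction.

A $j$-record is also a record for every larger exponent, so we may assume $j\le t\le2j$. Put $l=2j$. Since $\epsilon l\le t\le l$,

$$u_l=l^{-l}\int_0^{\epsilon l}l\,s^{l-1}G(s)\,ds\le2\epsilon^{l/2}G(t),\qquad \kappa(C_0l)\ge e^{-C_0^2l/2}G(t).$$

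This proves the first inequality of (8) for infinitely many $l$.

The sequence $3^lu_l$ is nonincreasing. Also $l^d\kappa(C_0l)\to0$, because $\kappa$ is monotone and $\hat k$ is integrable. Replace $l$ by a maximizer of $l'^d\kappa(C_0l')$ over $l'\ge l$. This preserves the first inequality and gives the second.

*Step 2: the subspace.* Fix a large $l$ satisfying (8). Divide $[0,d^{-1/2}]^d$ into $(32l)^d$ equal cells. If $\theta\le d^{-d/2}/4$, then by (7) at least half of the cells have probability at least $cf_0l^{-d}$.

Take $n=2A_0l^d$ for a large integer $A_0=A_0(d,f_0,\delta)$. By Markov's inequality, with probability at least $1-\delta$, the first $n/2$ points hit at least a quarter of all cells. Keep one of the $2^d$ parity classes of cells and one point per cell. In this way we can select $2(2l)^d$ points of $B_1$ to which (6) applies.

Let $V'$ consist of those $f_\alpha$ with $\alpha$ supported on the selected points and $\sum_i\alpha_iQ(X_i)=0$ for all $Q\in\mathcal P_{2l-1}$. Its dimension $N$ is at least $(2l)^d$.

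*Step 3: localization.* Let $g=f_\alpha\in V'$. By (6),

$$\|g\|\ge c\,l^{d/2}\kappa(C_0l)\|\alpha\|_2\ge c\,\kappa(C_0l)\|\alpha\|_1 . \tag{9}$$

Summing over dyadic shells with (6), (8) and (9) gives $\int_{|\xi|>2^iC_0l}|\hat g|^2\le C2^{-id}\|g\|^2$. So for some $C_1=C_1(d)$, the part of $g$ with frequencies above $C_1l$ has norm at most $\|g\|/4$.

For localization in space we use the Hermite bound $|H_q(s)|\le(2^qq!)^{1/2}e^{s^2/2}$ from [25]. It implies that every $q$th directional derivative of $e^{-t|z|^2}$ is at most $((2t)^qq!)^{1/2}e^{-t|z|^2/2}$ in modulus. Hence for $|x|\ge2$ and $|y|\le1$, the Taylor remainder of $y\mapsto e^{-t|x-y|^2}$ at the origin, after degree $2l-1$, is at most $(et/l)^le^{-t|x|^2/8}$. The weights annihilate the Taylor polynomial, so

$$|g(x)|\le\|\alpha\|_1\,\mathbb E\big[\Theta^{d/2}(e\Theta/l)^le^{-\Theta|x|^2/8}\big].$$

For $|x|\ge L_0$ we have

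$$\Theta^{d/2}e^{-\Theta|x|^2/16}\le C|x|^{-d},\qquad (\Theta/l)^le^{-\Theta|x|^2/16}\le\min(\Theta/l,\epsilon)^l .$$

By (8) and (9), for large $l$,

$$\|g\|_{L^2(\mathbb R^d\setminus B_{L_0})}\le Ce^lu_l\|\alpha\|_1\le C(e/3)^l\,l^d\|g\|\le\|g\|/4 .$$

*Step 4: conclusion.* Let $\Phi$ be the vector of values of an orthonormal basis of $V'$. Split it as $\Phi_{\rm lo}+\Phi_{\rm hi}$ at frequency $C_1l$. Bessel's inequality gives $|\Phi_{\rm lo}|^2\le Cl^d$ everywhere, and Step 3 gives

$$\int|\Phi_{\rm hi}|^2\le \frac N{16},\qquad \int_{B_{L_0}}|\Phi|^2\ge\frac{15N}{16}.$$

Let $E=\{x\in B_{L_0}:|\Phi(x)|^2\ge N/(4|B_{L_0}|)\}$. Then

$$\frac{11N}{16}\le\int_E|\Phi|^2\le Cl^d|E|+\frac N8 ,$$

so $|E|\ge c_2$ for a constant $c_2$ depending only on $d$. Require also that $\theta\le c_2/2$. Then $P(E)\ge f_0c_2/2$ by (7), and $K_n\ge|\Phi|^2\ge cn$ on $E$. $\square$

**Proof of Theorems 2(b) and 1(b).** Suppose $\sup_l\rho_l<\infty$. Apply Lemmas 3 and 4(a) with $y^2=c\,a_{\lceil c'm\rceil}^d$, which tends to infinity. For small $\epsilon$ and large $n$, we get $S_n\ge\epsilon y/\sqrt n$ with probability at least $1-\delta$. The remainder in Lemma 1 is of smaller order, so (1) gives Theorem 2(b).

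The index $\lceil c'm\rceil$ takes every large integer value. Hence Theorem 1(b) follows when $0<\limsup\rho_l<\infty$. When $\sup_l\rho_l=\infty$, apply Lemmas 1, 3 and 4(b) in the same way, with $y^2=cn$. $\square$

### 7.5 Stable rates

**Proof of Theorem 3.** Here $I_q$ is proportional to $\Gamma((q+d)/\gamma)$, so $\rho_l\asymp l^{2/\gamma-2}$. Note that

$$m^{-2s/\gamma}=m^{-d(1-1/\gamma)}\asymp n^{-2s/(2s+d)} .$$

By Theorem 2(a), it suffices to bound $D_n^2$ by a multiple of this quantity.

*Step 1: approximate deconvolution.* For an integer $J\ge s/\gamma$, define $\lambda$ by

$$\hat\lambda(\xi)=e^{-|\xi|^\gamma}\sum_{j<J}\frac{(2|\xi|^\gamma)^j}{j!}.$$

Then $1-\kappa\hat\lambda$ is the probability that a Poisson variable of mean $2|\xi|^\gamma$ is at least $J$. This is at most $\min\{1,(2e|\xi|^\gamma/J)^J\}\le(2e|\xi|^\gamma/J)^{s/\gamma}$. Therefore

$$\|f-k*\lambda*f\|\le CJ^{-s/\gamma}. \tag{10}$$

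*Step 2: the tail of $\lambda$.* Since $\lambda$ is radial, take $x$ on the positive first axis. In the inversion integral, move $\xi_1$ to $\xi_1+i\theta|\xi|$, where $\theta=\theta(\gamma)>0$ is small. Throughout the deformation, $|\xi|^2$ is replaced by a number $w$ with $|w-|\xi|^2|\le3\theta|\xi|^2$. Hence $w^{\gamma/2}$ is analytic away from the origin, with

$$\operatorname{Re}w^{\gamma/2}\ge|\xi|^\gamma/2,\qquad |w^{\gamma/2}|\le2|\xi|^\gamma .$$

The continuation of $\hat\lambda$ is thus bounded in modulus by

$$e^{-|\xi|^\gamma/2}\sum_{j<J}\frac{(4|\xi|^\gamma)^j}{j!}\le\min\big\{e^{4|\xi|^\gamma},\,16^Je^{-|\xi|^\gamma/4}\big\}\le e^{4J^{1-1/\gamma}|\xi|}. \tag{11}$$

The decay in (11) justifies the deformation by Cauchy's theorem in $\xi_1$, applied on each half-line when $d=1$.

Put $R=8J^{1-1/\gamma}/\theta$. For $|x|\ge R$ we obtain

$$|\lambda(x)|\le C\int e^{-\theta|x||\xi|/2}\,d\xi\le C|x|^{-d}.$$

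Split $\lambda=\lambda_{\rm in}+\lambda_{\rm out}$ at radius $R$. Using $|\hat k|\le1$, $|\hat f|\le1$ and (11),

$$\|k*\lambda_{\rm out}*f\|\le\|\lambda_{\rm out}\|\le CR^{-d/2},\qquad \|\lambda_{\rm in}*f\|_{L^1}\le CR^d16^J. \tag{12}$$

*Step 3: moving the centers to the data.* Take $q=\lceil c_1m\rceil$ with $\dim\mathcal P_q\le n/2$. Apply Lemma 7 to the points $X_i/L$, for which $H$ is bounded in terms of $d$ and $L$. For each $y\in B_{R+L}$, evaluation at $y$ is represented on $\mathcal P_q$ by weights with $\|\alpha\|_1\le(CR)^q$. Taylor expansion of the exponential gives

$$|p_\alpha(\xi)-e^{-i\xi\cdot y}|\le\big(\|\alpha\|_1L^q+|y|^q\big)\frac{|\xi|^q}{q!}\le(CR|\xi|/q)^q .$$

Since $\||\xi|^q\kappa\|\le(Cq^{1/\gamma})^q$, it follows that

$$\operatorname{dist}\big(k(\cdot-y),V_n\big)\le\big(C(J/q)^{1-1/\gamma}\big)^q .$$

Choose $J=\lceil\eta q\rceil\le q$, with $\eta$ so small that this is at most $32^{-q}$ for large $n$. The function $\lambda_{\rm in}*f$ is supported in $B_{R+L}$. By Minkowski's inequality and (12),

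$$\operatorname{dist}(k*\lambda_{\rm in}*f,\,V_n)\le CR^d2^{-q}.$$

Combining this with (10) and (12), with probability at least $1-n2^{-n}$,

$$D_n\le C\big(J^{-s/\gamma}+R^{-d/2}+R^d2^{-q}\big)\le Cn^{-s/(2s+d)}.\qquad\square$$
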